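\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dg}{\mathrm{Dg}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Few Slices Suffice:\\ A Discriminative Sliced Wasserstein Kernel in Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sliced Wasserstein kernel compares persistence diagrams through all their one-dimensional projections. On diagrams with $N$ points, the underlying distance recovers the first diagram distance up to a factor polynomial in $N$. Applications use only a few projections, and this guarantee is then lost: the known polynomial bounds for a fixed set of directions require about $N^2$ of them. In this article, we construct an explicit set of $\exp(O((\log\log N)^3))$ directions whose distortion is bounded by a fixed power of $N$, simultaneously for all pairs of diagrams. No assumption is made on the diameter of the diagrams or on the separation of their points. The resulting kernel is positive definite, stable and discriminative, and it is evaluated exactly in time $N^{1+o(1)}$. We also show that polylogarithmically many directions give quasi-polynomial distortion, whereas $\log_2N$ directions never give injectivity. The main theorem extends to sorted projections of point clouds in every fixed dimension.
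\end{abstract}

\section{Introduction}

Topological data analysis summarizes a data set by a \emph{persistence diagram}, a multiset of points in the plane. Diagrams are compared by optimal matchings. Learning methods usually access them through a kernel instead, so one wants to know how much of the matching distance a kernel retains, and at what computational cost.

\paragraph{Slicing persistence diagrams.}
Carri\`ere, Cuturi and Oudot~\cite{CCO} built a kernel from the Sliced Wasserstein distance $\SW$ of~\cite{Rabin}, which averages one-dimensional transport costs over all directions. They proved that $\SW$ is within a factor $O(N^2)$ of the first diagram distance $d_1$ on diagrams with $N$ points. Their exact algorithm takes time $O(N^2\log N)$, so they proposed to keep $M$ equally spaced directions, and found that six or ten were enough in their experiments.

Their theorem does not cover this fast version. Indeed, $M$ equally spaced directions fail to distinguish some diagrams with $4M$ points (Remark~\ref{rem:ghost}). This raises the question of whether \emph{any} small set of directions is discriminative. The directions must be the same for all pairs, so that one obtains a kernel, and the guarantee must cover diagrams that are seen only after the directions have been chosen.

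\paragraph{Related work.}
Earlier results are of two kinds. The first kind concerns injectivity. By a classical observation in~\cite{Renyi}, any $N+1$ distinct projections determine $N$ points in the plane. Matou\v{s}ek, P\v{r}\'iv\v{e}tiv\'y and \v{S}kovro\v{n}~\cite{MPS} showed that $O(\log N\log\log N)$ generic directions suffice; see~\cite{Dym,LS} for further work on this number, including in higher dimension. An injective family of sorted projections is automatically bi-Lipschitz~\cite{BHS}, but this argument does not bound the distortion.

The second kind is quantitative. The bound of~\cite{CCO}, its extension to other exponents~\cite{UP}, and comparison results for general measures such as~\cite{NWS} use all directions. For finite sets of directions, the closest work is that of Dym, Wellershoff, Tsoukanis, Levy and Balan~\cite{Dym}. For the $2$-Wasserstein distance in $\R^d$, they obtain distortion of order $N^2$ with order $dN^2$ directions, up to logarithms. They also prove that no choice of directions has distortion $o(\sqrt N)$. We know of no earlier polynomial bound on the distortion with $N^{o(1)}$ directions.

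\paragraph{Contributions.}
We prove that $\exp(O((\log\log N)^3))$ explicit directions give polynomial distortion, for diagrams and for planar point clouds (Theorems~\ref{th:main} and~\ref{th:cloud}). The slopes are described by their binary expansions: after a short free prefix, the digits are cut into blocks, and each block contains exactly one $1$. A single block already gives quasi-polynomial distortion with $\log^{4+o(1)}N$ directions (Theorem~\ref{th:polylog}).

The mechanism is as follows. If two points at distance about $1$ have the same projection for the slope $t+2^{-r}$, then their projections for the slope $t$ are about $2^{-r}$ apart. Many coincidences, for many values of $r$, therefore force a single projection to branch at many scales, which a small set cannot do. Each block gains a constant factor in this way, and the gains multiply.

Several ingredients come from elsewhere. Iterated lacunary sets are familiar in harmonic analysis~\cite{SS}, as is induction on scales. Our count of nearby pairs is Kaufman's argument for projections~\cite{Kaufman}. Extracting a non-concentrated set from an optimal cover is standard in discretized fractal geometry, see~\cite{KT}. Looking for a measurement that sees a single unknown is the unique-neighbor principle of expander-based sparse recovery, see~\cite{BGIKS}.

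\section{Background}

\subsection{Persistence Diagrams and Point Clouds}

We write $\|\cdot\|$ for the $\ell_\infty$ norm, which is used for all distances and diameters, and $\log$ for $\log_2$. A \emph{persistence diagram} is a finite multiset of points of $\R^2$ above the diagonal $\Delta$. Let $\pi_\Delta$ be the orthogonal projection onto $\Delta$. The distance $d_1(\Dg_1,\Dg_2)$ is the least cost of a partial matching, where a matched pair $(p,p')$ costs $\|p-p'\|$ and an unmatched point $p$ costs $\|p-\pi_\Delta(p)\|$.

A \emph{cloud} is a finite multiset in $\R^d$. For clouds $A,B$ of equal size and $1\le p\le\infty$, let $W_p(A,B)$ be the minimum, over bijections $A\to B$, of the $\ell_p$ norm of the list of matched distances. On the line, $W_1(A,B)$ is attained by sorting. It equals the $L^1$ distance between the functions $u\mapsto|A\cap(-\infty,u]|$ and $u\mapsto|B\cap(-\infty,u]|$.

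\subsection{Sliced Kernels}

Given two diagrams, put $A=\Dg_1\sqcup\pi_\Delta(\Dg_2)$ and $B=\Dg_2\sqcup\pi_\Delta(\Dg_1)$. For a finite set $\Theta$ of unit vectors, define
\begin{equation}\label{eq:SW}
\SW_\Theta(\Dg_1,\Dg_2)=\frac1{|\Theta|}\sum_{\theta\in\Theta}W_1\big(\langle\theta,A\rangle,\langle\theta,B\rangle\big),
\qquad k_\Theta=\exp\Big(-\frac{\SW_\Theta}{2\sigma^2}\Big).
\end{equation}
The proofs of Lemma~3.2 and Theorem~3.3 in~\cite{CCO} treat each direction separately and give the following statement. It is the only result we import.

\begin{prop}[\cite{CCO}]\label{prop:CCO}
For every $\Theta$ and every $\sigma>0$, the function $\SW_\Theta$ is conditionally negative definite, the kernel $k_\Theta$ is positive definite, and $\SW_\Theta\le2\sqrt2\,d_1$.
\end{prop}

\begin{rem}\label{rem:ghost}
\upshape Two classical examples, see~\cite{Renyi,MPS}, adapt to diagrams.

(i) Take a regular $8M$-gon above $\Delta$ whose edge normals have angles in $\frac{\pi}{4M}\Z$. Its two classes of alternate vertices have equal projections in all these directions, including that of $\Delta$. So $\SW_\Theta$ vanishes on this pair when $\Theta$ consists of the angles $-\frac\pi2+\frac{i\pi}M$.

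(ii) Let $\Theta$ be arbitrary, with $|\Theta|=M$. Choose one vector orthogonal to each $\theta\in\Theta$ and one orthogonal to $\Delta$, with distinct subset sums. After a translation, the sums over even subsets and over odd subsets form two distinct diagrams of $2^M$ points on which $\SW_\Theta$ vanishes. Hence injectivity on diagrams with at most $N$ points requires $M>\log N$.
\end{rem}

\subsection{Slopes}

For $t\in[0,1)$, let $\pi_t(x,y)=y-tx$. Up to a factor between $1$ and $\sqrt2$, this is the scalar product with the unit vector $\theta_t=(-t,1)/\sqrt{1+t^2}$. The \emph{$t$-width} of a set $S$ is $\diam\pi_t(S)$. For $v=(x,y)$ we have
\begin{equation}\label{eq:basic}
|\pi_t(v)|\le2\|v\|\qquad\text{and}\qquad\|v\|\le|x|+|\pi_t(v)|.
\end{equation}

Let $J\ge2$ be a power of two. A random slope $t$, taking finitely many values, is \emph{$J$-uniform} if it lies in each interval $[j/J,(j+1)/J)\subset[0,1)$ with probability $1/J$. In that case, for $v\ne0$,
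\begin{equation}\label{eq:pair}
\Pr\big[\,|\pi_t(v)|\le s\,\big]\le\frac{4s}{\|v\|}+\frac2J .
\end{equation}
Indeed, we may assume $s<\|v\|/2$. The event then forces $|x|\ge\|v\|/2$ by~\eqref{eq:basic}, and confines $t$ to an interval of length $2s/|x|$.

\section{The Lacunary Sliced Wasserstein Kernel}

\subsection{The Directions}

The construction uses two absolute integer constants $R_0\ge2$ and $b_0\ge1$, which are fixed in the course of the proof.

\begin{defin}\label{def:T}
Let $n\ge4$ and $b=b_0+\lceil2\log\log n\rceil$. Let $I$ be the least nonnegative integer with $2^Ib\ge\log n$, and put $R_i=2^iR_0$. The set $T_n$ consists of the numbers $t\in[0,1)$ whose binary digits satisfy the following conditions.
\begin{itemize}
\item The first $bR_0$ digits are arbitrary.
\item For $0\le i\le I$, the positions $bR_i+1,\dots,2bR_i$ form \emph{stage $i$}. They are cut into $b$ consecutive blocks of length $R_i$, and each block contains exactly one digit $1$.
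\item All later digits are $0$.
\end{itemize}
We write $\Theta_n=\{\theta_t:t\in T_n\}$.
\end{defin}

Both $b$ and $I$ are $O(\log\log n)$, so
\[
\log|T_n|=bR_0+b\sum_{i=0}^I\log R_i=O\big((\log\log n)^3\big).
\]
A uniformly random element of $T_n$ is $J$-uniform for $J=2^{bR_0}$. Its prefix and its blocks are independent, and the position of the $1$ in each block is uniform.

\subsection{Metric Equivalence}

Our main result is the following.

\begin{thm}\label{th:main}
There is an absolute constant $C_*$ with the following property. Let $N\ge1$ and $\Theta=\Theta_{8N}$. Then all diagrams $\Dg_1,\Dg_2$ with at most $N$ points satisfy
\[
(2N)^{-C_*}\,d_1(\Dg_1,\Dg_2)\le\SW_\Theta(\Dg_1,\Dg_2)\le2\sqrt2\,d_1(\Dg_1,\Dg_2).
\]
\end{thm}

It follows from the corresponding statement for clouds.

\begin{thm}\label{th:cloud}
There is an absolute constant $C_1$ such that all planar clouds $A,B$ with $|A|=|B|\le N$ satisfy
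\[
W_\infty(A,B)\le(2N)^{C_1}\max_{t\in T_{4N}}W_1(\pi_tA,\pi_tB).
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bound is Proposition~\ref{prop:CCO}. The clouds $A,B$ in~\eqref{eq:SW} have at most $2N$ points. A bijection between them induces a partial matching of the diagrams of no greater cost. Hence
\[
d_1(\Dg_1,\Dg_2)\le2N\,W_\infty(A,B)\le2N(4N)^{C_1}\sqrt2\,|\Theta|\,\SW_\Theta(\Dg_1,\Dg_2),
\]
and $|\Theta|\le(2N)^{O(1)}$.
\end{proof}

We prove Theorem~\ref{th:cloud} in three steps. The first two show that distant points of a sparse set rarely have nearby projections. The third extracts such a set from an arbitrary pair of clouds. The letter $C$ denotes absolute constants that may change from line to line. They never depend on $b_0$, or on the constants $L$ and $\eta$ of the third step.

\subsubsection{Collisions at one scale}

We first bound how often a measure can branch.

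\begin{lem}\label{lem:branch}
Let $\omega$ be a measure of finite mass $|\omega|$ on $\R$ or $\R^2$. Let $0<\beta\le1$ and $q=1+\beta$. Consider a finite family of pairs $(E,E')$ of Borel sets, each with a scale $h\in2^\Z$ such that
\[
\operatorname{dist}(E,E')\ge h/2,\qquad\diam(E\cup E')\le8h.
\]
Suppose that, for each $h$, every cube of side $32h$ contains at most $K$ pairs of scale $h$. Then
\[
\sum_{(E,E')}\min\{\omega(E),\omega(E')\}^q\le12K\beta^{-1}|\omega|^q.
\]
\end{lem}

\begin{proof}
Translate the nested grids of half-open dyadic cubes by a common random vector, uniform modulo the largest side length used below. Let $\mathcal E(s)$ be the sum of $\omega(Q)^q$ over the cells $Q$ of side $s$. This is nondecreasing in $s$ and at most $|\omega|^q$.

A pair of scale $h$ lies in a single cell $Q$ of side $32h$ with probability at least $(3/4)^2>1/2$. Suppose it does. No subcell of side $h/2$ meets both $E$ and $E'$. Let $u$ be the total mass of the subcells that meet $E$, and $v$ that of the others. Both are at least $z=\min\{\omega(E),\omega(E')\}$. The contribution of $Q$ to $\mathcal E(32h)-\mathcal E(h/2)$ is therefore at least
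\[
(u+v)^q-u^q-v^q\ge(2^q-2)z^q\ge\beta z^q,
\]
since the left side is nondecreasing in $u$ and $v$. Each cell serves at most $K$ pairs. So the sum of $\beta z^q$ over the pairs of scale $h$ is at most $2K\,\E[\mathcal E(32h)-\mathcal E(h/2)]$. Summing over $h$ counts each dyadic increment of $\mathcal E$ at most six times.
\end{proof}

\paragraph{Notation.}
A \emph{weighted cloud} is a planar cloud $X$ with weights $\mu(p)\ge1$ and total mass $\mu(X)\le n$, where $n\ge4$. Repeated points count as distinct elements. A \emph{slicing of width $w$} assigns to each slope $t$ a partition $\mathcal S_t$ of $X$ into classes of $t$-width at most $w$. Given a slicing, a random slope and a number $\lambda>0$, put
\[
\kappa(U,V)=\E\sum_{S\in\mathcal S_t}\frac{\mu(S\cap U)\,\mu(S\cap V)}{\mu(S)+\lambda},
\qquad
\kappa_{\ge D}=\sum_{\substack{p,p'\in X\\ \|p-p'\|\ge D}}\kappa(\{p\},\{p'\}).
\]
The function $\kappa$ is symmetric, and additive in each argument. Two subsets of $X$ are \emph{$\ell$-separated} if, for some $x_0$, one lies in $[x_0,x_0+\ell]\times\R$ and the other in $[x_0+2\ell,x_0+4\ell]\times\R$.

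\begin{lem}\label{lem:one}
There is an absolute constant $C_0$ with the following property. Suppose that the digits of $t$ in positions $a+1,\dots,a+bR$ form $b$ blocks of length $R$. Suppose that each block contains a single $1$, placed uniformly and independently of all earlier digits. Let $U,V\subset X$ be $\ell$-separated, with $\ell\ge2^{a+bR}w$. If every subset of $X$ of diameter at most $12\ell$ has mass at most $\bar\mu$, then for all $0<\beta\le1$,
\[
\kappa(U,V)\le\Big(\frac{C_0}{\sqrt{\beta R}}\Big)^{b}\Big(\frac{\bar\mu}\lambda\Big)^\beta\sqrt{\mu(U)\mu(V)}.
\]
\end{lem}

\begin{proof}
After a translation and a dilation, we may assume that $\ell=1$, $U\subset[0,1]\times\R$, $V\subset[2,4]\times\R$ and $w\le2^{-a-bR}$. Put $q=1+\beta$ and
\[
g(S)=\sqrt{\mu(S\cap U)\,\mu(S\cap V)}.
\]
By the Cauchy--Schwarz inequality, $g$ is superadditive on disjoint sets, and hence so is $g^q$. For a slope $s$ and an integer $e$, let $F(s,e)$ be the maximum of $\sum_Sg(S)^q$ over all families of disjoint subsets of $U\cup V$ of $s$-width at most $8\cdot2^{-e}$. We claim that
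\begin{equation}\label{eq:step}
\frac1R\sum_{r=e+1}^{e+R}F(s+2^{-r},e+R)\le\frac{C_0}{\sqrt{\beta R}}\,F(s,e).
\end{equation}

\emph{Localization.} Let $\delta=2^{-e}$ and $\delta'=2^{-e-R}$. For each $r$, choose a family $\mathcal F_r$ attaining $F(s+2^{-r},e+R)$. With $h=2^{-r}$ we have $\pi_s=\pi_{s+h}+hx$. So every $S\in\mathcal F_r$ has $s$-width at most $8\delta'+4h\le6\delta$, and lies in one of the windows
\[
Z_j=\{p\in U\cup V:\ 2j\delta\le\pi_s(p)<2j\delta+8\delta\},\qquad j\in\Z.
\]
Windows whose indices are congruent modulo $4$ are disjoint, so $\sum_jg(Z_j)^q\le4F(s,e)$. It thus suffices to prove, for each window $Z$, that
\begin{equation}\label{eq:window}
\sum_r\ \sum_{S\in\mathcal F_r,\ S\subset Z}g(S)^q\le C\sqrt{R/\beta}\;g(Z)^q.
\end{equation}
This is trivial if $g(Z)=0$. Otherwise, note that both sides scale in the same way when the weights on $U$, or those on $V$, are multiplied by a constant. So we may assume $\mu(Z\cap U)=\mu(Z\cap V)=1$. Let $\omega$ be the image of $\mu|_Z$ under $\pi_s$. It has mass $2$.

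\emph{One window.} Each value of $r$ contributes at most $1$ to the left side of~\eqref{eq:window}. We use this bound for the at most five values $r>e+R-5$. For the other values, $8\delta'\le h/4$. Each $S\in\mathcal F_r$ can then be assigned an integer $i$ with $\pi_{s+h}(S)\subset ih/4+[0,h/2]$. Consequently,
\[
\pi_s(S\cap U)\subset E_{r,i}:=\tfrac{ih}4+\big[0,\tfrac{3h}2\big],
\qquad
\pi_s(S\cap V)\subset E'_{r,i}:=\tfrac{ih}4+\big[2h,\tfrac{9h}2\big].
\]
Let $u_{r,i}$ and $v_{r,i}$ be the smaller and the larger of $\omega(E_{r,i})$ and $\omega(E'_{r,i})$. By superadditivity, the sets $S\subset Z$ assigned to $(r,i)$ contribute at most $(u_{r,i}v_{r,i})^{q/2}$ in total.

Lemma~\ref{lem:branch}, with $K=128$, gives $\sum_{r,i}u_{r,i}^q\le C/\beta$. For fixed $r$ the intervals have bounded overlap, so $\sum_iv_{r,i}^q\le2\sum_iv_{r,i}\le C$. The Cauchy--Schwarz inequality now gives
\[
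\sum_{r,i}(u_{r,i}v_{r,i})^{q/2}\le C\sqrt{R/\beta}.
\]
This proves~\eqref{eq:window}, and hence~\eqref{eq:step}.

\emph{Iteration.} For $0\le j\le b$, let $t_j$ be $t$ truncated after digit $e_j=a+jR$. Applying~\eqref{eq:step} conditionally on each $t_j$ with $j<b$, we get
\[
\E F(t_b,e_b)\le\big(C_0/\sqrt{\beta R}\big)^b\,\E F(t_0,e_0).
\]
By~\eqref{eq:basic}, the sets in the definition of $F(t_0,e_0)$ have diameter at most $12$. They therefore satisfy $g(S)\le\bar\mu$, and so $F(t_0,e_0)\le\bar\mu^\beta g(U\cup V)$.

The classes of $\mathcal S_t$, restricted to $U\cup V$, have $t_b$-width at most $w+4|t-t_b|\le5\cdot2^{-e_b}$. They are thus admissible for $F(t_b,e_b)$. Finally, $\mu(S)+\lambda\ge g(S)^{1-\beta}\lambda^\beta$, so the term of $S$ in $\kappa(U,V)$ is at most $\lambda^{-\beta}g(S)^q$. Hence $\kappa(U,V)\le\lambda^{-\beta}\,\E F(t_b,e_b)$, and the lemma follows.
\end{proof}

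\subsubsection{Collisions at all scales}

The distances within a cloud may occupy as many scales as there are points. The free prefix of the slope allows us to sum over all these scales at logarithmic cost.

\begin{lem}\label{lem:all}
Let $t$ be $J$-uniform and let $\ell_0\ge Jw$. Suppose that $\kappa(U,V)\le\rho\sqrt{\mu(U)\mu(V)}$ whenever $U,V$ are $\ell$-separated for some $\ell\ge\ell_0$. Then
\[
\kappa_{\ge5\ell_0}\le C\Big(\rho\log J+\frac1J\Big)\,\mu(X)\log n.
\]
\end{lem}

\begin{proof}
Let $p=(x,y)$ and $p'=(x',y')$ give a nonzero term of $\kappa_{\ge5\ell_0}$. By~\eqref{eq:basic}, $\|p-p'\|\le|x-x'|+w$, so $|x-x'|\ge4\ell_0$. Let $\ell\in2^\Z$ be maximal such that $\lfloor x/\ell\rfloor$ and $\lfloor x'/\ell\rfloor$ differ by at least $2$. They then differ by $2$ or $3$. Thus $|x-x'|<4\ell$, which gives $\ell>\ell_0$ and $\|p-p'\|\le5\ell$.

The dyadic squares $Q,Q'$ of side $\ell$ containing $p,p'$ are $\ell$-separated, and their union has diameter at most $7\ell$. It suffices to bound the sum of $\kappa(Q,Q')$ over the finitely many pairs of squares obtained in this way. Each square belongs to at most $C$ pairs.

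Name the squares of a pair so that $\mu(Q)\ge\mu(Q')$. Let $Q^*$ be a heaviest dyadic subsquare of $Q$ of side $\ell/J$, and fix $z\in Q^*$. If a point $p'\in Q'$ shares its class with a point of $Q^*$, then $|\pi_t(p'-z)|\le w+2\ell/J\le3\ell/J$. By~\eqref{eq:pair}, this has probability at most $14/J$. Hence $\kappa(Q^*,Q')\le14\mu(Q')/J$. Applying the hypothesis to $Q\setminus Q^*$ and $Q'$, we obtain
\[
\kappa(Q,Q')\le\Big(\frac{14}J+\rho\Big)\mu(Q')+\rho\,\mu(Q\setminus Q^*).
\]

Apply Lemma~\ref{lem:branch} with $\beta=1/\log n$. Since $\mu(Q')\ge1$ and $\mu(X)^\beta\le2$, it gives $\sum\mu(Q')\le C\mu(X)\log n$.

For the last term, fix $p\in X$. The masses of the dyadic squares containing $p$ form a monotone sequence in $[1,n]$. If $p\in Q\setminus Q^*$, this sequence drops by a factor at least $2$ over the $\log J$ generations below $Q$. This can happen for at most $\log J\log n$ squares $Q$. Therefore $\sum_Q\mu(Q\setminus Q^*)\le\mu(X)\log J\log n$.
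\end{proof}

We now fix an integer $R_0\ge2$ with $C_0/\sqrt{R_0}\le1/8$, and set
\[
\gamma=\frac1{4R_0}\le\frac18 .
\]
For the rest of Section~3, $t$ is uniform in $T_n$ and $J=2^{bR_0}$.

\begin{prop}\label{prop:far}
Let $X$ be a weighted cloud with a slicing of width $w\ge1$, and take $\lambda=w^\gamma$. Suppose that, for every $D\ge J^2w$, all subsets of $X$ of diameter at most $D$ have mass at most $4D^\gamma$. Then
\[
\kappa_{\ge5J^2w}\le C\,b\,4^{-b}\mu(X)\log n.
\]
\end{prop}

\begin{proof}
Let $U,V$ be $\ell$-separated, with $\ell\ge J^2w$. Let $i\le I$ be the largest index with $2bR_i\le\log(\ell/w)$; the index $0$ satisfies this inequality. Apply Lemma~\ref{lem:one} to stage $i$, with $\beta=2^{-i}$ and $\bar\mu=\min\{n,4(12\ell)^\gamma\}$. Since $\beta R_i=R_0$, we get
\[
\kappa(U,V)\le8^{-b}(\bar\mu/\lambda)^\beta\sqrt{\mu(U)\mu(V)}.
\]
If $i<I$, then $\log(\ell/w)<4bR_i$, so $(\bar\mu/\lambda)^\beta\le48(\ell/w)^{\gamma\beta}\le48\cdot2^b$. If $i=I$, then $(\bar\mu/\lambda)^\beta\le n^\beta\le2^b$. Thus Lemma~\ref{lem:all} applies with $\ell_0=J^2w$ and $\rho=48\cdot4^{-b}$. It remains to note that $\log J=bR_0$ and $1/J\le4^{-b}$.
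\end{proof}

\subsubsection{Discriminativity}

Let $A,B$ be as in Theorem~\ref{th:cloud}, and put $n=4N$. A subset of $A\sqcup B$ is \emph{neutral} if it has as many points from $A$ as from $B$, and \emph{charged} otherwise. We seek a partition of $A\sqcup B$ into neutral parts of small diameter.

For a collection $\mathcal P$ of parts and a scale $r>0$, let $m(\mathcal P)$ be the number of charged parts, and put
\[
c_r(\mathcal P)=\sum_{P\in\mathcal P}\Big(\frac{\diam P}r\Big)^\gamma,
\qquad
H(r)=\min_{\mathcal P}\big\{m(\mathcal P)+L^{-\gamma}c_r(\mathcal P)\big\}.
\]
The minimum is over all partitions of $A\sqcup B$, and $L$ is a constant.

\begin{lem}\label{lem:charge}
There are absolute constants $L\ge4$, $0<\eta\le1/6$ and $b_0$ with the following property. Let $r>0$ satisfy $r\ge\max_{t\in T_n}W_1(\pi_tA,\pi_tB)$. Then every partition $\mathcal P$ attaining $H(r)$ satisfies $c_r(\mathcal P)\ge\eta\,m(\mathcal P)$.
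\end{lem}

\begin{proof}
Rescale so that $r=1$. Write $m=m(\mathcal P)$ and $c=c_1(\mathcal P)$, and suppose that $c<\eta m$. In particular $m\ge1$.

Call a part \emph{large} if its diameter exceeds $1$, and \emph{small} otherwise. Call it \emph{active} if it is large or charged. Let $\mathcal C$ be the set of small charged parts. For each active part $P$, choose a representative $z_P\in P$, put $s_P=\max\{1,\diam P\}$, and give $z_P$ the weight $s_P^\gamma$. The large parts have total weight at most $c$. Hence $|\mathcal C|\ge(1-\eta)m$, and the total weight is at most $2m\le n$. In particular, $s_P\le n^{1/\gamma}$.

Merging parts cannot lower the cost of $\mathcal P$. So every subcollection $\mathcal Q\subset\mathcal P$ whose union has diameter at most $D$ satisfies
\[
m(\mathcal Q)+L^{-\gamma}c_1(\mathcal Q)\le1+(D/L)^\gamma.
\]
This has three consequences.
\begin{itemize}
\item[(a)] Representatives of distinct members of $\mathcal C$ are at distance at least $L-2\ge L/2$.
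\item[(b)] A ball of radius $D\ge1$ contains at most $1+((2D+2)/L)^\gamma\le2D^\gamma$ representatives of members of $\mathcal C$.
\item[(c)] Let $X_v$ be the weighted cloud of representatives with $s_P\le v$. For $D\ge\max\{L,v\}$, a subset of $X_v$ of diameter at most $D$ has mass at most $L^\gamma+(D+2v)^\gamma\le4D^\gamma$.
\end{itemize}

Say that $P\in\mathcal C$ is \emph{blocked} at slope $t$ by an active part $P'\ne P$ if
\[
|\pi_t(z_P-z_{P'})|\le20s_{P'}.
\]
We show that at least $m/2$ parts are blocked at every slope, but that at most $m/4$ are blocked on average. This contradiction will prove the lemma.

\smallskip
\emph{Most parts are blocked.} Fix $t$ and an optimal matching of $\pi_tA$ with $\pi_tB$. The \emph{shadow} of a set is the convex hull of its image under $\pi_t$. The shadows of the matched pairs have total length at most $1$.

Let $P\in\mathcal C$ be unblocked, and put $u=\pi_t(z_P)$. The shadow of $P$ lies in $[u-2,u+2]$. The shadows of all other active parts are at distance more than $18$ from $u$.

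Suppose that there are values $u^-\in(u-4,u-2)$ and $u^+\in(u+2,u+4)$ avoiding the shadows of all matched pairs and of all small neutral parts. Consider the points of $A\sqcup B$ that project into $(u^-,u^+)$. They form a union of matched pairs, so they are neutral. They also form the union of $P$ and some neutral parts, so they are charged. This is impossible.

One of the two intervals of length $2$ is therefore covered by these shadows. The small neutral parts whose shadows meet it have total shadow length at least $1$, hence total diameter at least $1/2$. As their diameters are at most $1$, they contribute at least $1/2$ to $c$. Their shadows lie within distance $6$ of $u$, while the values of $u$ for distinct unblocked parts differ by more than $20$. So these contributions are disjoint, and at most $2c$ members of $\mathcal C$ are unblocked. At least $(1-3\eta)m\ge m/2$ are blocked.

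\smallskip
\emph{Blocking from nearby.} Fix an active part $P'$ and write $s=s_{P'}$. Call $P\in\mathcal C$ \emph{near} $P'$ if $D=\|z_P-z_{P'}\|$ is at most $400J^2s$. If also $D\ge s$, then by~\eqref{eq:pair} the probability that $P'$ blocks $P$ is at most
\[
\frac{80s}D+\frac2J\le120\sqrt{s/D}.
\]
Let $D_0\ge s$. By (b), the expected number of near parts with $D\ge D_0$ that are blocked by $P'$ is at most
\[
\sum_{j\ge0}2(2^{j+1}D_0)^\gamma\cdot120\sqrt{\frac{s}{2^jD_0}}\le C\,D_0^\gamma\sqrt{s/D_0}.
\]
If $P'\in\mathcal C$, then $s=1$, and by (a) we may take $D_0=L/2$. This gives $CL^{-1/4}$. If $P'$ is large, we take $D_0=s$ and add the at most $2s^\gamma$ parts with $D<s$. This gives $Cs^\gamma$.

Summing over $P'$, the expected number of parts blocked from nearby is at most $C(L^{-1/4}+\eta)m$. We fix $L$ and $\eta$ so that this is at most $m/8$.

\smallskip
\emph{Blocking from afar.} Take $b_0$ large enough that $J^2\ge L$. Group the blockers $P'$ according to the power of two $v\ge1$ with $v/2<s_{P'}\le v$. There are at most $C\log n$ groups.

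Fix $v$, and put $w=40v$ and $\lambda=w^\gamma$. Consider two slicings of $X_v$ of width $w$. The first is given by the preimages under $\pi_t$ of the intervals $[jw,(j+1)w)$, and the second by the same intervals shifted by $w/2$. By (c), Proposition~\ref{prop:far} applies to both.

Suppose that $P$ is blocked by a part $P'$ of this group and is not near $P'$. Then $|\pi_t(z_P-z_{P'})|\le w/2$, so the two representatives share a class $S$ in one of the two slicings. Moreover, $\|z_P-z_{P'}\|>400J^2s_{P'}>5J^2w$. Let $f$ be the mass of the points of $S$ at distance at least $5J^2w$ from $z_P$. Using (c), $\gamma\le1/8$ and $J^{2\gamma}=2^{b/2}$, we have
\[
f\ge(w/80)^\gamma\ge\lambda/2,
\qquad
\mu(S)-f\le4(10J^2w)^\gamma\le8\cdot2^{b/2}\lambda.
\]
Therefore $f/(\mu(S)+\lambda)\ge2^{-b/2}/19$.

Since $z_P$ has weight $1$, this ratio is the contribution of $p=z_P$, at slope $t$, to the sum whose expectation is $\kappa_{\ge5J^2w}$. Apply Proposition~\ref{prop:far}, with $\mu(X_v)\le2m$, and sum over the groups and the two slicings. The expected number of parts blocked from afar is at most
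\[
C\log n\cdot2^{b/2}\cdot b\,4^{-b}\,m\log n\le C\,b\,2^{-b/2}m,
\]
because $2^b\ge\log^2n$. We fix $b_0$ so that this is at most $m/8$ for all $b\ge b_0$. The expected number of blocked parts is then at most $m/4$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cloud}]
Let $r_0>0$ satisfy $r_0\ge\max_tW_1(\pi_tA,\pi_tB)$, and put $r_j=2^{j/\gamma}r_0$ and $\eta'=\eta L^{-\gamma}$. The partition into singletons shows that $H(r_0)\le2N$.

Write $H(r_j)=m+e$, where $m$ is the number of charged parts of an optimal partition. Lemma~\ref{lem:charge} gives $e\ge\eta'm$, and hence $e\ge\eta'H(r_j)/2$. Using the same partition at the next scale, we find
\[
H(r_{j+1})\le m+e/2\le(1-\eta'/4)\,H(r_j).
\]
Thus $H(r_j)<1$ for some $j=O(\log 2N)$. An optimal partition at that scale has no charged part, and all its parts have diameter less than $Lr_j$. Matching points within each part gives
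\[
W_\infty(A,B)\le Lr_j\le(2N)^{C_1}r_0.
\]
Finally, let $r_0$ decrease to $\max_tW_1(\pi_tA,\pi_tB)$.
\end{proof}

\subsection{Computation}

The slopes in $T_{8N}$ are dyadic rationals with $O(\log 2N)$ digits. They depend only on $N$, and can be listed directly from Definition~\ref{def:T}. Each term of~\eqref{eq:SW} requires sorting two lists of at most $2N$ numbers. So $k_\Theta$ is evaluated in
\[
O(|\Theta|\,N\log N)=N\exp\big(O((\log\log N)^3)\big)
\]
arithmetic operations. This is Algorithm~1 of~\cite{CCO} with a different list of directions. It is deterministic, and Theorem~\ref{th:main} applies to the very quantity it computes. As with $\SW$, changing the bandwidth $\sigma$ does not require recomputing any distance.

\section{Extensions}

\subsection{Polylogarithmically Many Directions}

With a single long block, the number of directions comes within a fixed power of the lower bound in Remark~\ref{rem:ghost}(ii).

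\begin{thm}\label{th:polylog}
Let $n=4N$. There is an explicit set $T'$ of $M=O(\log^4n\,(\log\log n)^2)$ slopes such that all planar clouds with $|A|=|B|\le N$ satisfy
\[
W_\infty(A,B)\le2^{O(M)}\max_{t\in T'}W_1(\pi_tA,\pi_tB).
\]
Consequently, $\log^{4+o(1)}N$ directions give distortion $\exp(\log^{4+o(1)}N)$ on diagrams with at most $N$ points.
\end{thm}

\begin{proof}
Let $K$ be a large constant. Let $J=2^a$ be the least power of two with $J\ge K\log n$, and let $R=\lceil K^2a^2\log^3n\rceil$. Put
\[
T'=\{j/J+2^{-r}:\ 0\le j<J,\ a<r\le a+R\},
\]
so that $M=JR$. Let $t$ be uniform in $T'$, and let $\varepsilon>0$ be at least $\max_tW_1(\pi_tA,\pi_tB)$.

Give $X=A\sqcup B$ unit weights. The pairs of the optimal one-dimensional matchings form a slicing of width $\varepsilon$. Take $\lambda=1$ and $\ell_0=2^{a+R}\varepsilon$. Lemma~\ref{lem:one}, with one block, $\bar\mu=n$ and $\beta=1/\log n$, verifies the hypothesis of Lemma~\ref{lem:all} with $\rho=2C_0/(Ka\log n)$. Hence $\kappa_{\ge5\ell_0}\le C|A|/K$.

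Each matched pair of planar length at least $5\ell_0$ contributes $2/3$ to the sum under the expectation. So for $K$ large there is a slope at which at least half of the pairs are shorter than $5\ell_0$. Put these short pairs in the final matching and delete them from $A$ and $B$. By~\eqref{eq:basic} and the $L^1$ formula for $W_1$, the remaining clouds $A',B'$ satisfy, for every $t\in T'$,
\[
W_1(\pi_tA',\pi_tB')\le\varepsilon+10N\ell_0\le11N2^{a+R}\varepsilon.
\]
Repeat the argument with the same set $T'$. After at most $1+\log N$ rounds all points are matched, at distances at most $(11N2^{a+R})^{1+\log N}\varepsilon=2^{O(M)}\varepsilon$. The statement for diagrams follows as in the proof of Theorem~\ref{th:main}.
\end{proof}

\subsection{Point Clouds in Higher Dimension}

\begin{cor}\label{cor:dim}
Let $d\ge2$, and let $\Phi_d$ be the set of linear forms $x_d-\sum_{i<d}t_ix_i$ with all $t_i\in T_{4N}$. For $1\le p\le\infty$, all clouds $A,B\subset\R^d$ with $|A|=|B|\le N$ satisfy
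\[
W_p(A,B)\le(2N)^{O(d)}\max_{\varphi\in\Phi_d}W_p(\varphi A,\varphi B).
\]
\end{cor}

\begin{proof}
Since $W_\infty\le W_p\le NW_\infty$, we may take $p=\infty$. The case $d=2$ follows from Theorem~\ref{th:cloud}. For $d\ge3$, put
\[
\Pi_t(x)=(x_2,\dots,x_{d-1},x_d-tx_1),\qquad\varepsilon=\max_{t\in T_{4N}}W_\infty(\Pi_tA,\Pi_tB).
\]
By induction on $d$, it suffices to prove that $W_\infty(A,B)\le(2N)^{O(1)}\varepsilon$.

Join two points of $A\sqcup B$ when each of their coordinates $x_2,\dots,x_{d-1}$ differs by at most $\varepsilon$. On a connected component, these coordinates vary by at most $2N\varepsilon$. For every $t$, an optimal matching of $\Pi_tA$ with $\Pi_tB$ preserves the components. So each component gives two planar clouds of equal size in the coordinates $(x_1,x_d)$, whose images under each $\pi_t$ are within $N\varepsilon$ for $W_1$. Apply Theorem~\ref{th:cloud} to each component.
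\end{proof}

For fixed $d$, sorting $N^{o(1)}$ explicit projections thus embeds clouds of $N$ points into dimension $N^{1+o(1)}$, in time $N^{1+o(1)}$, with polynomial distortion for every $W_p$.

\section{Conclusion}

We have shown that a sliced kernel can be fast and discriminative at once. Almost linear time is compatible with a polynomial distortion bound that holds for all pairs of diagrams, provided the directions are arranged over many scales.

The result is asymptotic. The exponent $C_*$ given by our proof is very large, far above the exponent $2$ that~\cite{CCO,Dym} obtain with many directions, and we do not claim that $T_n$ is a practical choice at current data sizes. It remains open whether $O(\log N)$ directions can give polynomial distortion, whether random directions do as well as lacunary ones, and what the best exponent is with $N^{o(1)}$ directions.

\end{document}
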